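# Sharp fill-in bounds for the exponential of a large planar matrix

Claude

*Autonomous unpublished manuscript*

**Abstract:** Filtering, i.e., discarding small entries, makes the scaling and squaring algorithm usable for large sparse matrices. The existing bounds on the number of retained entries can be exponential in the norm of the matrix, even on a planar network of degree three. Let $H\in\mathbb C^{n\times n}$ have a graph that is planar or excludes a fixed minor, and let $t=\max\{1,\|H\|_2\}$. It is shown that only $O(nt/\tau)$ entries of $e^H$ exceed $\tau\|e^H\|_2$ in modulus, with no assumption on the vertex degrees or on normality. For Hermitian $H$ the number is $O(n\min\{t^{1/4}/\tau,\ \tau^{-4/3}\})$, so the fill-in saturates however many squarings are performed. For all large $t$ and small $\tau$, planar examples attain both bounds up to constant factors, once the first is capped by the trivial bound $n/\tau^2$. For planar skew-Hermitian $H$, large $t$ and small $\varepsilon$, the worst-case Frobenius $\varepsilon$-bandwidth of $e^H$ is $t^2/\varepsilon^2$ up to logarithmic factors in $t/\varepsilon$, independently of $n$.

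# 1. Introduction

The exponential $e^H=\sum_{k\ge0}H^k/k!$ of a large sparse matrix is needed in network analysis, heat conduction and wave propagation. It is generally dense, but most of its entries are often negligible. In Ref. [1], Wu, Zhang, Zhu and Hu exploited this by filtering the matrices in the scaling and squaring algorithm (SSA), and introduced the real bandwidth and the $\varepsilon$-bandwidth to explain why filtering works. Their largest test matrices come from road networks, which are close to planar but have no prescribed volume growth.

The sparsity of matrix functions is usually studied through the decay of entries with graph distance. In Refs. [2, 3], decay bounds were derived from polynomial approximation, and in Ref. [4] they were sharpened for the exponential. These bounds confine the large entries of a row to a ball of the graph. In Ref. [5], a count of order $n/\tau^2$ was obtained for density matrices without any use of the graph. In Refs. [6, 7], it was shown that matrix functions approximately preserve low-rank structure. On the combinatorial side, bounded-degree graphs with small separators are known to be close to unions of small pieces, which has been used to study their spectra [8]. In Ref. [9], lower bounds of two-dimensional type were proved for the return probability of random walks on planar graphs, under conditions on the degrees. In Ref. [10], it was shown that the bandwidth of a planar graph becomes small when a few vertices are removed.

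These works leave the following questions open.

1) Does planarity alone limit the number of entries that survive the filter?

2) What is the worst-case growth of this number during the squaring phase?

3) Can the $\varepsilon$-bandwidth of $e^H$ be bounded independently of $n$, although the real bandwidth of $H$ cannot?

In this paper, the three questions are answered. Let $N_\tau(A)$ be the number of entries of $A$ with modulus greater than $\tau\|A\|_2$. Over planar $H$ with $\|H\|_2\le t$, for large $t$ and small $\tau$, the supremum of $N_\tau(e^H)/n$ has the following order.

| Class of $H$ | Worst-case $N_\tau(e^H)/n$ |
|---|---|
| arbitrary, or skew-Hermitian | $\min\{t/\tau,\ \tau^{-2}\}$ |
| Hermitian, or real symmetric | $\min\{t^{1/4}/\tau,\ \tau^{-4/3}\}$ |

The rest of this paper is organized as follows. In Section 2, the existing bounds are reviewed. In Section 3, we estimate the error of the best sparse approximation of $e^H$. In Section 4, the bounds for the filter and for the $\varepsilon$-bandwidth are deduced. In Section 5, extremal examples are constructed. Conclusions are given in Section 6.

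Throughout, $\|\cdot\|$ is the spectral norm and $\|\cdot\|_F$ is the Frobenius norm. The graph $G$ of $H$ has vertices $1,\dots,n$, and $i\ne j$ are adjacent if $H_{ij}\ne0$ or $H_{ji}\ne0$. We call $H$ planar if $G$ is planar. **In Sections 3 and 4, $G$ has no $K_h$ minor for a fixed $h\ge5$, and $t=\max\{1,\|H\|\}$.** Planar graphs satisfy this with $h=5$. The positive constants $c$ and $C$ depend only on $h$ and may change from line to line. The submatrix with rows $S$ and columns $T$ is denoted $A[S,T]$.

# 2. Existing sparsity bounds

The SSA forms $F_i=e^{2^{i-N}H}$, $0\le i\le N$, through $F_i=F_{i-1}^2$. For $0<\tau\le1$, let $A^{(\tau)}$ be the filtered matrix, which keeps the $N_\tau(A)$ entries of modulus greater than $\tau\|A\|$. Since $\|A\|_F^2\le n\|A\|^2$, every matrix satisfies

$$N_\tau(A)\le n/\tau^2. \tag{2.1}$$

The decay bounds give $N_\tau(e^H)\le nV(r)$, where $V(r)$ is the largest number of vertices in a ball of radius $r$. One can take $r=O(t+\log(1/\tau))$ in general. For Hermitian $H$, the term $t$ improves to $\sqrt{t\log(2/\tau)}$ [4, 11]. This is effective on lattices. However, $V(r)$ is exponential in $r$ for a binary tree, and $V(1)=n$ for a star.

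Following Ref. [1], the *real bandwidth* $\lambda(A)$ is the smallest sum of the upper and lower bandwidths of $PAP^{\mathrm T}$ over all permutation matrices $P$. The *$\varepsilon$-bandwidth* is

$$\beta(\varepsilon,A)=\min\{\lambda(B):\ \|A-B\|_F\le\varepsilon\|A\|_F\}. \tag{2.2}$$

We use the Frobenius norm, as in the experiments of Ref. [1]. Theorem 3.8 of that paper bounds $\beta(\varepsilon,e^H)$ by a polynomial degree times $\lambda(\bar H)$, for any $\bar H$ whose exponential is close to $e^H$. The choice of $\bar H$ is left open, and $\bar H=H$ gives a bound of order at least $\sqrt n$ on a square grid.

# 3. Sparsity of matrix exponentials

The idea is to remove a small set $X$ of vertices so that all remaining balls are small. The walks through $X$ then contribute a matrix of low rank, and low rank together with a spectral norm bound controls the Frobenius norm.

## 3.1 Best sparse approximation

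For real $s>0$, call a matrix *$s$-sparse* if every row and every column has at most $s$ nonzero entries. Define

$$E_s(A)=n^{-1/2}\min\{\|A-B\|_F:\ B\text{ is }s\text{-sparse}\}.$$

Clearly, $E_s(A)\le\|A\|$.

**Lemma 3.1** (a) *If $A=\sum_jA_j$ and $\sum_js_j\le s$, then $E_s(A)\le\sum_jE_{s_j}(A_j)$.*

(b) *For $\theta>0$, we have $\sum_{i,j}\min\{|A_{ij}|,\theta\}^2\le n\left(s\theta^2+E_s(A)^2\right)$.*

***Proof.*** (a) Add the best approximants. Those with $s_j<1$ are zero, so only finitely many occur.

(b) Use the bound $\theta^2$ at the at most $ns$ nonzero positions of the best approximant, and $|A_{ij}|^2$ elsewhere. ■

## 3.2 Removing vertices

We use four published results. For a linear order of the vertices, let $\operatorname{Reach}_r(v)$ consist of $v$ and all $u<v$ joined to $v$ by a path of length at most $r$ whose inner vertices are greater than $v$.

**Lemma 3.2** *Let $G$ be an $n$-vertex graph with no $K_h$ minor, and let $r\ge1$ be an integer.*

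(a) [12, Corollary 1.3] *There is an order with $|\operatorname{Reach}_r(v)|\le Cr$ for all $v$.*

(b) [13; 14, Theorem 3] *There is a random partition of the vertices with two properties. Vertices in the same part are at distance at most $\kappa r$ in $G$, where the integer $\kappa$ depends only on $h$. Each ball of radius $r$ lies in a single part with probability at least $1/2$.*

(c) (The separator theorem [15, 16], applied recursively.) *For $s\ge1$, there is a set $X$ with $|X|\le Cn/\sqrt s$ such that every component of $G-X$ has at most $s$ vertices.*

(d) [10, Theorem 9] *For $D\ge1$, there are a set $X$ with $|X|\le Cn\log(2n)/D$ and an order of $G-X$ in which adjacent vertices are at most $CD\log^3(2n)$ positions apart.*

Results similar to the next lemma appear in Ref. [10, Lemma 14] and Ref. [17, Lemma 3.2]. We need a version that is linear in the radius and has no logarithmic loss.

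**Lemma 3.3** *For every integer $r\ge1$ and every $s>0$, there is a set $X$ with $|X|\le Crn/s$ such that every ball of radius $r$ in $G-X$ has at most $s$ vertices.*

***Proof.*** Take the order of Lemma 3.2(a) for radius $4r$. Starting with $X=\emptyset$, process the vertices from largest to smallest, skipping those already in $X$. When $v$ is processed, let $B_v$ be the ball of radius $2r$ about $v$ in the subgraph induced by the vertices $u\ge v$ not currently in $X$. If $|B_v|>s$, call $v$ *heavy* and add $\operatorname{Reach}_{4r}(v)$ to $X$.

The balls of heavy vertices are disjoint. Indeed, suppose that $w<v$ are heavy and $z\in B_v\cap B_w$. Walk from $v$ to $z$ within $B_v$, and then to $w$ within $B_w$, in at most $4r$ steps. The first vertex $u<v$ on this walk belongs to $B_w$ and to $\operatorname{Reach}_{4r}(v)$. This is impossible, because $u$ entered $X$ before $w$ was processed. Hence there are at most $n/s$ heavy vertices, and $|X|\le Crn/s$.

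Finally, let $B$ be a ball of radius $r$ in $G-X$, and let $v$ be its smallest vertex. Every vertex of $B$ is joined to $v$ within $B$ by a path of length at most $2r$, so $B\subseteq B_v$. As $v\notin X$, it is not heavy, and $|B|\le s$. ■

Given $X$, let $\bar H$ denote $H$ with the rows and columns in $X$ set to zero.

## 3.3 General matrices

For nonnormal $H$, the norm of $p(\bar H)$ need not be controlled by that of $p(H)$. We therefore estimate submatrices of $p(H)$ directly. The rank count below is the Krylov argument familiar from Refs. [6, 7]. For a set $\Omega$ of positions, $A_\Omega$ is $A$ with the entries outside $\Omega$ set to zero.

**Lemma 3.4** *Let $m\ge1$. Suppose that a random partition of the vertices of $G-X$ places each ball of radius $m$ of $G-X$ in a single part with probability at least $1/2$. Let $\Omega$ contain all pairs $(i,j)$ that can lie in the same part. Then, for every polynomial $p$ of degree at most $m$,*

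$$\|p(H)-p(H)_\Omega\|_F^2\le10\,m|X|\,\|p(H)\|^2 .$$

***Proof.*** Put $A=p(H)$. Colour the parts red or blue independently with equal probabilities. Let $S$ be the set of vertices whose ball of radius $m$ lies in one red part, and let $T$ be the union of the blue parts. Every walk of length at most $m$ from $S$ to $T$ meets $X$. Splitting it at its first visit to $X$ gives

$$H^k[S,T]=\sum_{a=1}^{k-1}(\bar H^{a-1}H)[S,X]\;H^{k-a}[X,T],\qquad 0\le k\le m.$$

The left factors do not depend on $k$. Thus $\operatorname{rank}A[S,T]\le m|X|$, and $\|A[S,T]\|_F^2\le m|X|\|A\|^2$.

If $i,j\notin X$ and $(i,j)\notin\Omega$, then $i$ and $j$ always lie in different parts. Hence $(i,j)\in S\times T$ with probability at least $1/8$. Taking expectations, these positions contribute at most $8m|X|\|A\|^2$. The rows and columns in $X$ contribute at most $2|X|\|A\|^2$. ■

**Corollary 3.5** *If $\deg p\le m$ and $m\ge1$, then $E_s(p(H))\le Cms^{-1/2}\|p(H)\|$ for all $s>0$.*

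***Proof.*** Apply Lemma 3.3 with radius $\kappa m$, so that $|X|\le Cmn/s$. Apply Lemma 3.2(b) to $G-X$ with radius $m$. Let $\Omega$ be the set of pairs at distance at most $\kappa m$ in $G-X$. Then $p(H)_\Omega$ is $s$-sparse, and Lemma 3.4 gives the bound. ■

**Theorem 3.6** *For all $s>0$,*

$$E_s(e^H)\le C\,t\,s^{-1/2}\,\|e^H\|. \tag{3.1}$$

***Proof.*** Since $\|e^H\|\ge e^{-t}$, for $k\ge16t$ we have

$$\|H^k/k!\|\le(e/16)^k\le2^{-k}e^{-k}\le2^{-k}\|e^H\|.$$

Hence, for $m\ge16t$, the Taylor polynomial $p_m$ satisfies

$$\|e^H-p_m(H)\|\le2^{-m}\|e^H\|,\qquad \|p_m(H)\|\le2\|e^H\|. \tag{3.2}$$

Take $m=\lceil16t\rceil$. Use Lemma 3.1(a) with sparsity $s/2$ for $p_m(H)$ and $2^{-k}s$ for $H^k/k!$, $k>m$. Corollary 3.5 gives

$$E_s(e^H)\le Cs^{-1/2}\Big(m+\sum_{k>m}k\,2^{-k/2}\Big)\|e^H\|. \qquad\blacksquare$$

## 3.4 Hermitian matrices

In the Hermitian case, the factor $m$ in Lemma 3.4 can be avoided by the shift-and-invert variable $y=(1-x)^{-1}$ (cf. Ref. [18]). For $b\ge1$ and $f\in C^1[-b,0]$, put

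$$L(f)=\max_{-b\le x\le0}(1-x)^2|f'(x)|.$$

This is the Lipschitz constant of $f$ as a function of $y$.

**Lemma 3.7** *If $H$ is Hermitian with spectrum in $[-b,0]$, then*

$$\|f(H)-f(\bar H)\|_F\le L(f)\sqrt{2|X|}.$$

***Proof.*** The spectrum of $\bar H$ also lies in $[-b,0]$. Put $R=(I-H)^{-1}$ and $\bar R=(I-\bar H)^{-1}$. Both lie between $0$ and $I$, so $\|R-\bar R\|\le1$. Moreover, $R-\bar R=R(H-\bar H)\bar R$ has rank at most $2|X|$. Thus $\|R-\bar R\|_F^2\le2|X|$.

Write $f(x)=g(y)$, and take orthonormal eigenpairs $(\mu_i,u_i)$ of $R$ and $(\nu_j,v_j)$ of $\bar R$. Then

$$\|g(R)-g(\bar R)\|_F^2=\sum_{i,j}|g(\mu_i)-g(\nu_j)|^2|u_i^*v_j|^2\le L(f)^2\|R-\bar R\|_F^2. \qquad\blacksquare$$

The next lemma is a weighted form of the classical approximation of $e^x$ on $[-b,0]$ by polynomials of degree $O(\sqrt b)$ [11].

**Lemma 3.8** *There are polynomials $f_j$, $j\ge0$, such that $e^x=\sum_jf_j(x)$ on $[-b,0]$ and*

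$$\deg f_j\le6(j+1)\sqrt b,\qquad \max_{[-b,0]}|f_j|+L(f_j)\le C(j+1)^2e^{-j}.$$

***Proof.*** Put $\Phi(x)=(1-x)^2e^x$ and $x=-b\sin^2(\theta/2)$. On the segment $\theta=\alpha\pm ib^{-1/2}$, $|\alpha|\le\pi$, the number $\sqrt b\sin(\theta/2)$ has imaginary part of modulus at most $1$. Its real part has modulus at least $\sqrt b|\alpha|/\pi$. Therefore $|\Phi|\le Ce^{-b\alpha^2/20}$ on this segment.

Shifting the contour shows that the $k$th Fourier coefficient in $\theta$ is at most $Cb^{-1/2}e^{-|k|/\sqrt b}$ in modulus. Now $\cos k\theta=T_k(1+2x/b)$, where $T_k$ is the Chebyshev polynomial. Truncation therefore gives a polynomial $q_m$ of degree at most $m$ with $|q_m-\Phi|\le Ce^{-m/\sqrt b}$ on $[-b,0]$.

Let $\rho_m(x)=T_m(1+2x/b)/T_m(1+2/b)$. Then $\rho_m(1)=1$, and $|\rho_m|\le2e^{-m/\sqrt b}$ on $[-b,0]$. The polynomial $Q_m=(1-\rho_m)^2q_m$ has degree at most $3m$ and is divisible by $(1-x)^2$. It satisfies $|Q_m-\Phi|\le Ce^{-m/\sqrt b}$ on $[-b,0]$.

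Set $m_j=(j+1)\lceil\sqrt b\rceil$, $U_0=Q_{m_0}$, $U_j=Q_{m_j}-Q_{m_{j-1}}$ for $j\ge1$, and $f_j=U_j/(1-x)^2$. Then $|U_j|\le Ce^{-j}$, and Markov's inequality gives

$$|U_j'|\le\frac2b(3m_j)^2\max|U_j|\le C(j+1)^2e^{-j}.$$

The identity $(1-x)^2f_j'=U_j'+2U_j/(1-x)$ completes the proof. ■

**Theorem 3.9** *If $H$ is Hermitian, then for all $s>0$,*

$$E_s(e^H)\le C\min\{t^{1/4}s^{-1/2},\ s^{-1/4}\}\,\|e^H\|. \tag{3.3}$$

*For $s\ge1$, the bound $Cs^{-1/4}\|e^H\|$ is achieved by a matrix that is, after reordering, block diagonal with blocks of order at most $s$.*

***Proof.*** Adding a multiple of $I$ changes neither $G$ nor $e^H/\|e^H\|$. We may thus assume that $\|e^H\|=1$ and that the spectrum lies in $[-b,0]$ with $b=2t$. We may also assume $s\ge1$.

For the second bound, take $X$ from Lemma 3.2(c). Then $e^{\bar H}$ has the stated block structure. Since $L(\exp)\le4/e$, Lemma 3.7 gives $\|e^H-e^{\bar H}\|_F^2\le Cn/\sqrt s$.

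For the first bound, put $s_j=2^{-j-1}s$ and $r_j=\lceil6(j+1)\sqrt b\rceil$. If $s_j\ge1$, choose $X$ by Lemma 3.3 with parameters $r_j$ and $s_j$. Then $f_j(\bar H)$ is $s_j$-sparse, and Lemmas 3.7 and 3.8 give

$$E_{s_j}(f_j(H))\le C(j+1)^2e^{-j}(r_j/s_j)^{1/2}.$$

If $s_j<1$, the same inequality follows from $E_{s_j}(f_j(H))\le\|f_j(H)\|$. By Lemma 3.1(a),

$$E_s(e^H)\le Ct^{1/4}s^{-1/2}\sum_{j\ge0}(j+1)^{5/2}(\sqrt2/e)^j\le Ct^{1/4}s^{-1/2}. \qquad\blacksquare$$

# 4. Filtering and $\varepsilon$-bandwidth

## 4.1 Number of retained entries

**Theorem 4.1** *Let $0<\tau\le1$ and $A=e^H$. Put $\nu=\min\{t/\tau,\tau^{-2}\}$ in general, and $\nu=\min\{t^{1/4}/\tau,\tau^{-4/3}\}$ if $H$ is Hermitian. Then*

$$N_\tau(A)\le C\nu n,\qquad \|A-A^{(\tau)}\|_F^2\le C\nu\tau^2\,n\|A\|^2. \tag{4.1}$$

***Proof.*** Lemma 3.1(b), with $\theta=\tau\|A\|$, gives

$$\tau^2N_\tau(A)+\frac{\|A-A^{(\tau)}\|_F^2}{\|A\|^2}\le n\left(s\tau^2+\frac{E_s(A)^2}{\|A\|^2}\right).$$

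The left side is also at most $\|A\|_F^2/\|A\|^2\le n$. In general, use (3.1) with $s=t/\tau$. In the Hermitian case, use the two bounds in (3.3) with $s=t^{1/4}/\tau$ and $s=\tau^{-4/3}$, respectively. ■

Applied to $F_i$, the bound on $N_\tau$ grows by a factor of at most $2$ per squaring. For Hermitian $H$, it grows by at most $2^{1/4}$ and stops at $Cn\tau^{-4/3}$. These statements concern the exact matrices $F_i$. They do not account for errors inherited from earlier filtering steps.

## 4.2 Dimension-free $\varepsilon$-bandwidth

For $0<\varepsilon\le1/2$, define

$$\varepsilon_*=\varepsilon\,\frac{\|e^H\|_F}{\sqrt n\,\|e^H\|}.$$

Then $\varepsilon_*=\varepsilon$ for skew-Hermitian $H$, and $e^{-2t}\varepsilon\le\varepsilon_*\le\varepsilon$ in general.

**Theorem 4.2** *With $M=t+\log(1/\varepsilon_*)$,*

$$\beta(\varepsilon,e^H)\le C\,\frac{M^2}{\varepsilon_*^2}\,\log^4\frac{M}{\varepsilon_*}. \tag{4.2}$$

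*If $H$ is Hermitian, then also $\beta(\varepsilon,e^H)\le C\varepsilon_*^{-4}$.*

***Proof.*** Put $m=\lceil16t+\log_2(2/\varepsilon_*)\rceil$ and $\delta=\varepsilon_*^2/(160m)$. By Lemma 3.2(c), removing at most $\delta n/2$ vertices leaves components of order at most $C\delta^{-2}$. Apply Lemma 3.2(d) to each component with $D=C\delta^{-1}\log(1/\delta)$, and concatenate the orders. We obtain a set $X$ with $|X|\le\delta n$, and an order of $G-X$ in which adjacent vertices are at most $d$ positions apart. Here $d$ is a positive integer with $d\le C\delta^{-1}\log^4(1/\delta)$.

Cut this order into intervals of length $4md$, with a uniformly random offset. A ball of radius $m$ extends at most $md$ positions on either side of its centre. It therefore lies in one interval with probability at least $1/2$. Let $\Omega$ be the set of pairs outside $X$ that are fewer than $4md$ positions apart. Lemma 3.4 and (3.2) give

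$$\|e^H-p_m(H)_\Omega\|_F\le\left(2^{-m}+\sqrt{40m\delta}\right)\sqrt n\,\|e^H\|\le\varepsilon\|e^H\|_F.$$

Since $\lambda(p_m(H)_\Omega)\le8md$, this proves (4.2). The last assertion follows from the block diagonal approximant in Theorem 3.9, with $s=C\varepsilon_*^{-4}$. ■

The parameter $\varepsilon_*$ cannot be replaced by $\varepsilon$ in general. Let $H$ be the adjacency matrix of a star with $k=\lfloor e^{2t}\rfloor$ leaves, scaled to have norm $t$. The entries of $e^H$ between distinct leaves all equal $(\cosh t-1)/k$. As $t\to\infty$, they carry a fraction of $\|e^H\|_F^2$ tending to $1/8$. Hence $\beta(1/10,e^H)\ge ce^{2t}$ for large $t$.

# 5. Extremal examples

In this section, all constants are absolute. Both examples start from a periodic operator on a planar lattice, whose large entries are then spread over pendant trees.

## 5.1 From lattices to finite matrices

Let $\mathcal H$ be a bounded $\mathbb Z^2$-periodic operator with a planar graph, either skew-Hermitian or negative semidefinite. Each cell $x\in\mathbb Z^2$ has at most two lattice vertices. One of them, $\phi_{x,0}$, carries a pendant path $\phi_{x,1},\dots,\phi_{x,\ell}$. Let $a(x)$ be the entry of $e^{\mathcal H}$ in row $\phi_{x,\ell}$ and column $\phi_{0,\ell}$. Its Fourier series $\hat a(\xi)=\sum_xa(x)e^{-ix\cdot\xi}$ is the corresponding diagonal entry of the exponential of the symbol of $\mathcal H$.

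**Lemma 5.1** *Suppose that $|a(x)|>\alpha$ at $K$ points $x\ne0$. Let $k$ be any positive integer if $\ell=1$, and let $k=2^\ell$ otherwise. There are planar matrices $H$ of arbitrarily large order $n$, of the same type as $\mathcal H$, such that $\|H\|\le\|\mathcal H\|$, $\|e^H\|\le1$, and at least $Kkn/8$ entries of $e^H$ exceed $\alpha/k$ in modulus.*

***Proof.*** Replace each pendant path by a rooted tree of depth $\ell$ with branching number $q$. Here $q=k$ if $\ell=1$, and $q=2$ otherwise. Give the vertices at level $j$ the diagonal entry of $\phi_{x,j}$, and divide the off-diagonal entries of the path by $\sqrt q$. Each cell now has $k$ leaves and at most $4k$ vertices.

We use the standard decomposition of a spherically symmetric tree. The lattice vertices and the normalized indicators of the tree levels span a reducing subspace, on which the new operator equals $\mathcal H$. On its complement, the operator is a direct sum of trailing principal submatrices of the path, each supported in one cell. Thus the type and the norm bound are preserved. Moreover, the exponential has the entry $a(x)/k$ between any two leaves whose cells differ by $x\ne0$.

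Let $H$ be the principal submatrix on a square of $J\times J$ cells. By the Taylor series, the entries of $e^H$ approach those of the infinite operator uniformly as the distance from the boundary increases. For large $J$, at least $Kk^2J^2/2\ge Kkn/8$ entries therefore exceed $\alpha/k$. ■

**Lemma 5.2** *If $a\in\ell^2$, $w\in\ell^1$ and $\operatorname{Re}\langle a,w\rangle\ge\eta>0$, then at least $\eta^2/(4\|a\|_2^2\|w\|_\infty^2)$ entries of $a$ exceed $\eta/(2\|w\|_1)$ in modulus.*

***Proof.*** The other entries contribute at most $\eta/2$ to the inner product. If there are $K$ large entries, they contribute at most $\sqrt K\|a\|_2\|w\|_\infty$. ■

When this count is at least two, excluding $x=0$ loses at most a factor of two.

## 5.2 Skew-Hermitian example

Take the square grid with one pendant vertex at each site, so that $\ell=1$. Let $\mathcal H$ be $iu$ times its adjacency operator, with $u$ large. Then $\|\mathcal H\|\le5u$, and the symbol is

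$$iu\begin{bmatrix}\mu&1\\1&0\end{bmatrix},\qquad \mu=2\cos\xi_1+2\cos\xi_2 .$$

With $\lambda_\pm=(\mu\pm\sqrt{\mu^2+4})/2$ and $b_\pm=(1+\lambda_\pm^2)^{-1}$, we have

$$\hat a=b_+e^{iu\lambda_+}+b_-e^{iu\lambda_-}.$$

Near $\xi=0$, we have $b_->b_+$. The Hessian of $\lambda_-$ is nonsingular there, because $d\lambda_-/d\mu>0$. Fix a smooth nonzero $\chi\ge0$ supported in such a neighbourhood, and put $\hat w=\chi e^{iu\lambda_-}$. Then

$$\operatorname{Re}\langle a,w\rangle\ge(2\pi)^{-2}\int\chi\,(b_--b_+)\,d\xi\ge c,\qquad \|a\|_2\le1.$$

The stationary phase estimate for a nonsingular Hessian [19, Chapter VIII] gives $\|w\|_\infty\le C/u$. Derivatives of $\hat w$ of order $j\le2$ are $O(u^j)$, so $\sum_x(1+|x|/u)^4|w(x)|^2\le C$. The Cauchy–Schwarz inequality then gives $\|w\|_1\le Cu$. By Lemma 5.2, Lemma 5.1 applies with

$$K\ge cu^2,\qquad \alpha=c_1/u. \tag{5.1}$$

## 5.3 Symmetric example

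We now need a planar positive semidefinite operator whose symbol is singular along a curved arc. Place a vertex $f_x=\phi_{x,0}$ at each $x\in\mathbb Z^2$, and a vertex $g_x$ at the centre of each unit square. Let $\omega_0=\omega_\ell=1$ and $\omega_j=\ell^{-1/2}$ for $0<j<\ell$. Define the real symmetric operator $\mathcal D$ by the quadratic form

$$\sum_x\Big(\big|g_x-f_{x+e_1}+\tfrac12f_x\big|^2+\big|g_x-f_{x+e_2}+\tfrac12f_{x+e_1+e_2}\big|^2+\frac1\ell\sum_{j=1}^{\ell}\Big|\frac{\phi_{x,j}}{\omega_j}-\frac{\phi_{x,j-1}}{\omega_{j-1}}\Big|^2\Big). \tag{5.2}$$

Its graph consists of the horizontal grid edges, the edges from each centre to its four corners, and the pendant paths. It is planar, and it has maximum degree $8$ when the paths are replaced by binary trees. The coefficient matrix of the linear forms in (5.2) has absolute row sums at most $5/2$ and absolute column sums at most $4$. Hence $\|\mathcal D\|\le10$.

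Take $\mathcal H=-u\mathcal D$, with $u$ large and $1\le\ell\le u^{1/3}$. All estimates below are uniform in $\ell$.

Write $z_j=e^{i\xi_j}$ and $P=z_2(1-z_1/2)-(z_1-1/2)$. The quotient $(z_1-1/2)/(1-z_1/2)$ has modulus one. It equals $e^{i\psi(\xi_1)}$, where

$$\psi'(\xi_1)=\frac3{5-4\cos\xi_1}.$$

Thus $\psi''\ne0$ on $(0,\pi)$. Let $\zeta\in[-\pi,\pi]$ represent $\xi_2-\psi(\xi_1)$ modulo $2\pi$. Then $|\zeta|/\pi\le|P|\le3|\zeta|/2$.

Let $D=D(\xi)$ be the symbol of $\mathcal D$. For $v=(f,g,\phi_1,\dots,\phi_\ell)$, put $Q=v^*Dv$. The first two linear forms in (5.2) differ by $Pf$, so

$$|P|^2|f|^2\le2Q,\qquad |g|^2\le C(|f|^2+Q),\qquad |\phi_j/\omega_j-f|^2\le\ell^2Q.$$

Since $\sum_j\omega_j^2\le3$, it follows that $\|v\|^2\le C(|P|^{-2}+\ell^2)Q$. The smallest eigenvalue of $D$ is therefore at least $c\min\{\zeta^2,\ell^{-2}\}$. As $u/\ell^2\ge u^{1/3}$,

$$0\le\hat a\le e^{-cu\zeta^2}+C/u. \tag{5.3}$$

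For a lower bound, take $v=(1,z_1-1/2,\omega_1,\dots,\omega_\ell)$. Then $\|v\|^2\le6$ and $Q=|P|^2$, so $\|v-e^{-uD/2}v\|\le\sqrt u|P|$. The last coordinate of $e^{-uD/2}v$ thus has modulus at least $1-\sqrt u|P|$. By the Cauchy–Schwarz inequality, this modulus is at most $\sqrt{\hat a}\,\|v\|$. Hence $\hat a\ge1/24$ whenever $\sqrt u|P|\le1/2$. Together with (5.3), this gives, uniformly in $\xi_1$,

$$\int\hat a\,d\zeta\ge cu^{-1/2},\qquad \int|\zeta|\,\hat a\,d\zeta\le C/u,\qquad \int\hat a^2\,d\zeta\le Cu^{-1/2}. \tag{5.4}$$

Fix a smooth nonzero $\chi\ge0$ supported in $(\pi/3,2\pi/3)$. With $Y=\lfloor\gamma\sqrt u\rfloor$, put

$$\hat w(\xi)=\chi(\xi_1)\sum_{Y<y\le2Y}e^{iy\zeta}.$$

Since $\cos y\zeta\ge1-2Y|\zeta|$, (5.4) gives $\operatorname{Re}\langle a,w\rangle\ge c$ for a sufficiently small fixed $\gamma>0$ and all large $u$. It also gives $\|a\|_2^2\le Cu^{-1/2}$. The nonzero entries of $w$ are

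$$w(x_1,-y)=\frac1{2\pi}\int\chi(\xi_1)e^{i(x_1\xi_1-y\psi(\xi_1))}\,d\xi_1,\qquad Y<y\le2Y.$$

Van der Corput's second-derivative estimate [19, Chapter VIII] gives $\|w\|_\infty\le CY^{-1/2}$. Parseval's identity gives $\sum_{x_1}(1+|x_1|/y)^2|w(x_1,-y)|^2\le C$, and hence $\|w\|_1\le CY^{3/2}$. By Lemma 5.2, Lemma 5.1 applies with

$$K\ge cu,\qquad \alpha=c_2u^{-3/4}. \tag{5.5}$$

## 5.4 Sharpness of the bounds

**Theorem 5.3** *There are positive constants $c,t_0,\tau_0,\varepsilon_0$ with the following property. For $t\ge t_0$, $0<\tau\le\tau_0$ and $0<\varepsilon\le\varepsilon_0$, each statement below holds for some planar matrices $H$ of arbitrarily large order $n$ with $\|H\|\le t$.*

(a) *$H$ is skew-Hermitian and $N_\tau(e^H)\ge cn\min\{t/\tau,\tau^{-2}\}$.*

(b) *$H$ is real symmetric and $N_\tau(e^H)\ge cn\min\{t^{1/4}/\tau,\tau^{-4/3}\}$. If $t\ge10\log_2^3(1/\tau)$, its graph can be chosen with maximum degree at most $8$.*

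(c) *$H$ is skew-Hermitian and $\beta(\varepsilon,e^H)\ge ct^2/\varepsilon^2$.*

***Proof.*** If $\alpha/(2\tau)\le k\le\alpha/\tau$, then Lemma 5.1 gives

$$N_\tau(e^H)\ge\frac{K\alpha}{16\tau}\,n. \tag{5.6}$$

The choice of $t_0$ and $\tau_0$ ensures that the values of $u$ below are large enough.

(a) In (5.1), take $u=\min\{t/5,\ c_1/\tau\}$ and $k=\lfloor\alpha/\tau\rfloor$. Then $K\alpha\ge cu$, and (5.6) applies.

(b) In (5.5), take $u=\min\{t/10,\ (c_2/(2\tau))^{4/3}\}$. Then $\alpha/\tau\ge2$ and $K\alpha\ge cu^{1/4}$. The choice $\ell=1$, $k=\lfloor\alpha/\tau\rfloor$ proves the first assertion.

For the second assertion, take $\ell=\lfloor\log_2(\alpha/\tau)\rfloor$ and $k=2^\ell$. If $u<t/10$, then $\ell=1$. Otherwise, $\ell\le\log_2(1/\tau)\le u^{1/3}$. In both cases, (5.5) is valid.

(c) In (5.1), take $u=t/5$, so that $K\alpha^2\ge c_3>0$. Put $k=\lfloor c_3/(32\varepsilon^2)\rfloor$. A $(Kk/16)$-sparse matrix misses at least $Kkn/16$ of the entries supplied by Lemma 5.1. Its squared Frobenius distance from $e^H$ is therefore at least

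$$\frac{K\alpha^2}{16k}\,n\ge2\varepsilon^2n=2\varepsilon^2\|e^H\|_F^2.$$

Every matrix $B$ is $(\lambda(B)+1)$-sparse. Hence $\beta(\varepsilon,e^H)\ge Kk/16-1\ge ct^2/\varepsilon^2$. ■

# 6. Conclusions

Planarity alone limits the fill-in of the matrix exponential. The number of entries above $\tau\|e^H\|$ is $O(nt/\tau)$ for every planar $H$, and $O(n\min\{t^{1/4}/\tau,\tau^{-4/3}\})$ for Hermitian planar $H$. The same bounds hold when any fixed minor is excluded. Together with (2.1), they give the exact worst-case order for large $t$ and small $\tau$. They are most informative at moderate tolerances, since on lattices the decay bounds remain stronger when $\tau$ is very small. Theorem 5.3(b) shows that bounded degree does not improve the Hermitian worst case once $t\ge10\log_2^3(1/\tau)$.

Three questions are not settled here. The bounds on the $\varepsilon$-bandwidth in the skew-Hermitian case differ by logarithmic factors. The examples attaining $nt/\tau$ for $\tau\ll1/t$ have vertices of large degree, and it is not shown that bounded-degree examples exist. Finally, it remains to extend the counts from the exact matrices $F_i$ to the iterates of a repeatedly filtered SSA.
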